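# Nearly Tight Bounds for Allocating a Large Budget among Multiple Products in Online Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that promotes several products in a social network must decide how to divide its budget and which users to seed for each product. The *Profit Maximization with Multiple Adoptions* (PM²A) problem asks for both decisions. Chen et al. solve it within $1-1/e-\varepsilon$ by their *Randomized Modified Greedy* (RMG) algorithm, and this ratio is optimal. However, the hardness comes from a single product, so it says nothing about dividing the budget.

We study the division by itself under the Independent Cascade model. An algorithm outputs only the number of seeds for each product, and it is credited with the profit of the best seed sets of these sizes. As the ratio of the largest seed cost to the budget tends to zero, we prove three results. The allocation of RMG has worst-case ratio exactly $1-1/(2\sqrt e)\approx0.697$, up to its sampling error. A new polynomial-time algorithm achieves $0.839-\varepsilon$ with high probability, for any fixed $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves $0.841$, even for two products. Unless NP ⊆ BPP, the last bound also holds for algorithms that succeed with probability $2/3$.

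## 1. Introduction

Viral marketing relies on a few seed users to start a cascade of adoptions. The *Influence Maximization* (IM) problem [3] asks for the best $k$ seeds for one product. In the PM²A problem of Zhang et al. [2], several products with different costs and profits spread in the same network and share one budget. Chen et al. [1] gave the RMG algorithm for this problem, with ratio $1-1/e-\varepsilon$. They also observed that $1-1/e$ cannot be improved, because PM²A contains IM.

What separates PM²A from IM is the allocation of the budget. Chen et al. regard it as the central issue, and their experiments examine the allocations of RMG. Yet their hardness result uses one product, for which there is nothing to allocate. The two decisions may also be made separately: a company can fix the shares first and leave each product team to optimize its own seeds. This leads to the question: *how much profit must be lost by an efficiently computed allocation, if the seeds are afterwards chosen optimally?*

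We call this the *Budget Allocation* (BA) problem. Counting the seeds of a PM²A solution gives ratio $1-1/e-\varepsilon$, which is the best earlier guarantee that we know. Let $\gamma$ be the largest seed cost divided by the budget. Our contributions are the following.

- **A lower bound.** For every fixed $\gamma_0>0$, no polynomial-time algorithm has ratio $0.841$ on two-product instances with $\gamma\le\gamma_0$, unless P = NP (Theorem 2).
- **A nearly matching algorithm.** For $\gamma<1/2$ and fixed $\varepsilon>0$, the *Virtual Gain* (VG) algorithm runs in polynomial time and has ratio $0.839(1-2\gamma)-\varepsilon$ with high probability (Theorem 1). Some restriction on $\gamma$ is needed: without one, no constant ratio above $\sqrt{1-1/e}\approx0.795$ is possible unless P = NP (Proposition 1).
- **The exact ratio of RMG.** As $\gamma$ and the sampling error tend to zero, the worst-case ratio of the allocation of RMG tends to $1-1/(2\sqrt e)$ (Theorem 3).

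These ratios measure the allocation only. They do not improve the ratio $1-1/e$ for finding seed sets.

**Related works.** RMG combines Reverse Influence Sampling [4] with the enumeration greedy algorithm of Sviridenko [5]. The PMIS algorithm of [2] allocates the budget through a multiple-choice knapsack problem. Ali et al. [6] split a budget between billboards and a social network. All these algorithms are evaluated by the sets that they themselves select.

Technically, the closest work is that of Rubinstein and Zhao [7] on submodular maximization with a random budget. They apply the greedy inequality for many cardinalities at once, and they combine copies of Feige's hard instances [8, 9] at different scales. We use both ideas. In their model the algorithm must output sets, and greedy is optimal. For the BA problem it is not.

We also use the standard linear program for coverage [10], and a variant of the classical worst-case example for greedy [11]. Our reduction ends with Selman's argument on selective sets [12]. The hardness of computing only part of a solution has been studied for other problems by Feige, Langberg and Nissim [13].

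**Organization.** Section 2 defines the problem, and Section 3 explains the main ideas. Section 4 presents the VG algorithm. Section 5 contains the lower bounds and the evaluation of RMG, and Section 6 concludes. The proofs are in Appendix A, and Appendix B recalls RMG.

## 2. Problem Formulation

A social network is a digraph $G=(V,E)$ with $n$ nodes and a probability on each edge.

### 2.1 Diffusion Model

We use the live-edge form of the Independent Cascade model [3]. Each edge is kept independently with its probability. The expected spread $\sigma(S)$ is the expected number of nodes reachable from $S$. It is nondecreasing and submodular, with $\sigma(\emptyset)=0$ and $\sigma(S)\ge|S|$.

The *optimum curve* of $\sigma$ is
$$f(k)=\max\{\sigma(S):|S|\le k\},\qquad k=0,1,2,\dots,$$
extended to real arguments by linear interpolation. We use the same term for other set functions.

### 2.2 Problem Definition

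There are $q$ products and a budget $B$. Product $i$ costs $c_i>0$ per seed and earns $p_i>0$ per adoption. A PM²A solution $S=(S^{(1)},\dots,S^{(q)})$ is feasible if $\sum_ic_i|S^{(i)}|\le B$, and its profit is $\rho(S)=\sum_ip_i\sigma(S^{(i)})$. Let $OPT$ be the largest feasible profit.

**Definition 1 (Budget Allocation (BA)).** Given a PM²A instance, find $\mathbf k\in\{0,\dots,n\}^q$ with $\sum_ic_ik_i\le B$ that maximizes
$$\mathrm{val}(\mathbf k)=\sum_{i=1}^qp_if(k_i).$$

The optimum of the BA problem is also $OPT$. Throughout, $c_{\max}=\max_ic_i$ and
$$\gamma=\frac{c_{\max}}B,\qquad \kappa=1-\frac1e,\qquad \alpha=0.839,\qquad \delta=1-\alpha,\qquad \beta=1-\frac1{2\sqrt e}.$$

## 3. Key Ideas for Solving the BA Problem

### 3.1 Shape of the Optimum Curve

The curve $f$ is hard to approximate beyond $\kappa$, and it need not be concave. However, a large value at one size forces fairly large values at other sizes.

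**Lemma 1.** *Let $f$ be the optimum curve of a nondecreasing submodular function that vanishes on $\emptyset$. For integers $a\ge0$, $k\ge1$ and real $z\in[0,k]$,*
$$f(a+z)\ge\Big(1-\frac zk\Big)f(a)+\frac zkf(k).$$

### 3.2 Framework

Since we cannot evaluate an allocation accurately, we certify it by a common price $\tau$ for one unit of budget.

**Lemma 2.** *Let $F_1,\dots,F_q$ be functions on $[0,n]$ with $F_i(0)=0$. Let $x_i\in[0,n]$ satisfy $\sum_ic_ix_i\ge\omega B$, where $\omega\in[0,1]$. Suppose that $r,\tau,\zeta_i\ge0$ and that, for all $i$ and all integers $0\le k\le n$,*
$$rF_i(k)\le F_i(x_i)+\tau c_i(k-x_i)+\zeta_i.\tag{1}$$
*Then every feasible allocation $\mathbf k$ satisfies $\sum_iF_i(x_i)\ge r\omega\sum_iF_i(k_i)-\sum_i\zeta_i$.*

RMG balances the marginal gains of the seeds that it finds, and this gives (1) with $r=\beta$. VG balances *virtual gains*, which also account for good seed sets that may exist but cannot be found. This gives (1) with $r=\alpha$.

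For the lower bound, we hide a good large seed set for one product and a good small seed set for the other. A good allocation must reveal which product is which.

## 4. Algorithm and Its Analysis

Fix $\varepsilon\in(0,1)$ and $l>0$, and put $\varepsilon_1=\varepsilon/4$.

### 4.1 Estimation of the Optimum Curve

A random *reverse reachable* (RR) set consists of the nodes that reach a uniformly random node in a random live-edge graph. It meets $S$ with probability $\sigma(S)/n$ [4]. Draw a collection $\mathcal R$ of
$$\theta=\lceil3n(l+2)\ln(2n)/\varepsilon_1^2\rceil$$
independent RR sets. Let $\hat\sigma(S)$ be $n/\theta$ times the number of them that meet $S$, and let $\hat f$ be the optimum curve of $\hat\sigma$.

**Lemma 3.** *With probability at least $1-n^{-l}$, we have $|\hat\sigma(S)-\sigma(S)|\le\varepsilon_1\sigma(S)$ for all $S\subseteq V$.*

For $k=0,\dots,n$, linear programming computes
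$$U(k)=\max\Big\{\frac n\theta\sum_{R\in\mathcal R}\min\Big(1,\sum_{v\in R}y_v\Big):\ y\ge0,\ \sum_{v\in V}y_v\le k\Big\}.$$
The function $U$ is nondecreasing, with $U(0)=0$, $U(1)>0$ and $\hat f(k)\le U(k)$.

**Lemma 4.** *For integers $a\ge0$, $1\le k\le n$ and real $z\ge0$,*
$$\hat f(a+z)\ge\hat f(a)+(1-e^{-z/k})\big(U(k)-\hat f(a)\big).$$
*In particular, $\hat f(k)\ge\kappa U(k)$.*

### 4.2 Virtual Gains

For real $0<x\le n$ and integers $a,k$ with $0\le a<x$ and $a<k\le n$, define
$$\Lambda(a,k,x)=\min_{w\in\{0,U(a)\}}\frac{\delta w+(1-e^{-(x-a)/k})(U(k)-w)}{x-a}.\tag{2}$$
The *virtual gain* at $x$ is
$$\lambda(x)=\min_{0\le a<x}\ \max_{a<k\le n}\Lambda(a,k,x).$$

The constant $\alpha$ comes from the following inequality.

**Lemma 5.** *For $b\in[0,1)$ and $w\in[0,1]$,*
$$(1-b)(1-\kappa w)\big(b-(1-w)(1-e^{-b})-\delta w\big)\le\delta b.$$

The next lemma is the main step. Up to the factor $\alpha$, the computable function $\lambda$ serves as the derivative of the unknown curve $\hat f$, as if that curve were concave.

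**Lemma 6.** *The function $\lambda$ is nonnegative and nonincreasing. For every real $0<x\le n$ and every integer $0\le j\le n$,*
$$\alpha\hat f(j)\le\hat f(x)+\lambda(x)(j-x).$$

### 4.3 Putting It All Together

**Algorithm 1: Virtual Gain (VG)**

**Input:** A PM²A instance with $\gamma<1/2$, and parameters $\varepsilon$, $l$.
**Output:** A feasible allocation.

1. Draw $\mathcal R$ and compute $U(0),\dots,U(n)$.
2. Set $h=1/\lceil q/\varepsilon_1\rceil$, $J=\lceil1/\varepsilon_1\rceil$ and $x_1=\dots=x_q=0$.
3. While $\sum_ic_ix_i<B-2c_{\max}$ and some $x_i<n$: choose $i$ with $x_i<n$ that maximizes the score $p_i\lambda(x_i+h)/c_i$, and increase $x_i$ by $h$.
4. Round down every $x_i\ge J$. Let $I$ be the set of indices that are still fractional.
5. Compute $\hat f(0),\dots,\hat f(J)$ by enumeration. Sort $I$ by decreasing $p_i(\hat f(\lceil x_i\rceil)-\hat f(\lfloor x_i\rfloor))/c_i$.
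6. Take the shortest prefix of $I$ whose costs $c_i$ sum to at least $\sum_{i\in I}c_i(x_i-\lfloor x_i\rfloor)$. Round up the coordinates in this prefix, round down the others, and return the result.

**Theorem 1.** *For fixed $\varepsilon$ and $l$, and for $\gamma<1/2$, VG runs in polynomial time and returns a feasible allocation. With probability at least $1-n^{-l}$, its value is at least $\big(0.839(1-2\gamma)-\varepsilon\big)OPT$.*

## 5. Worst-Case Evaluation

### 5.1 Construction of the Networks

All products spread in the same network. By separating scales, we can still make two products face different coverage problems.

A *$K$-system* is a finite family of subsets of a finite probability space with rational point masses, in which every set has measure at most $3/K$. Its *coverage curve* $C(x)$ is the largest measure of a union of at most $xK$ of its sets.

Let $K$ and $M$ be positive integers, and put $K_1=K$ and $K_2=M^2K$. For $i=1,2$, take a $K_i$-system with coverage curve $C_i$. Choose a common denominator $N\ge M^2K$ of all the masses, and put $N_1=N$ and $N_2=MN$.

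The network has two disjoint blocks. In block $i$, a point of mass $m$ becomes $mN_i$ *leaves*. Each set becomes a *root*, with edges of probability one to the leaves of its points. The two products have $c_i=1/K_i$ and $p_i=1/N_i$.

**Lemma 7.** *For $i=1,2$ and every integer $k\ge0$ with $c_ik\le3$,*
$$C_i(c_ik)\le p_if(k)\le C_i(c_ik)+12/M.$$

### 5.2 Hardness of Budget Allocation

We use Feige's theorem [8] in the form given by Feige, Lovász and Tetali [9]. See also [7, Theorem 2.2].

**Fact 1.** *For every $\eta>0$, there is a polynomial-time map from a Boolean formula $\varphi$ to an integer $t$ and a family of subsets of a finite set $X$, each of size $|X|/t$, with two properties.*

- *If $\varphi$ is satisfiable, some $t$ of the sets partition $X$.*
- *Otherwise, for every $j$, any $j$ of the sets cover at most a $1-e^{-j/t}+\eta$ fraction of $X$.*

The bound in [9] is $1-(1-1/t)^j+\eta$, for $j$ up to any fixed multiple of $t$. The form above follows because $t$ may be taken large, and because the claim is trivial for $j\ge t\ln(1/\eta)$. Disjoint copies replace $t$ by any multiple of $t$. They preserve the second property, since $1-e^{-x}$ is concave.

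**Theorem 2.** *Fix $\gamma_0>0$, and consider instances with two products, $\gamma\le\gamma_0$ and all edge probabilities equal to one. If a polynomial-time algorithm always returns a feasible allocation of value at least $0.841\,OPT$ on them, then P = NP. If a randomized polynomial-time algorithm does so with probability at least $2/3$, then NP ⊆ BPP.*

**Proposition 1.** *If seeds may cost as much as $B$, the conclusions of Theorem 2 hold with $0.841$ replaced by any constant larger than $\sqrt{1-1/e}$.*

### 5.3 Budget Distribution of RMG

The allocation of RMG lists the sizes of the seed sets that it returns. RMG works with an estimate $\hat\rho$ of $\rho$. Let $\mathcal E$ be the event that $|\hat\rho(S)-\rho(S)|\le\frac\varepsilon2OPT$ for all feasible $S$. Chen et al. [1] show that $\mathcal E$ holds with high probability.

**Theorem 3.**

1. *If $\gamma<1/4$ and $\mathcal E$ holds, the allocation of RMG has value at least $(\beta(1-4\gamma)-\varepsilon)OPT$.*
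2. *For every $\eta>0$, there are a two-product instance with $\gamma\le\eta$ and a number $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $\mathcal E$ holds, the allocation of RMG has value at most $(\beta+\eta)OPT$, however ties are broken.*

## 6. Conclusion

The ratio of RMG for the PM²A problem is optimal, but its budget allocation can be improved considerably. When seeds are cheap compared with the budget, that allocation has worst-case ratio about $0.697$. The best ratio attainable in polynomial time with high probability lies between $0.839$ and $0.841$, unless NP ⊆ BPP.

We have not closed the remaining gap of $0.002$. We also leave open the threshold for unrestricted costs, and the threshold for algorithms judged by their expected value. Finally, the two products in our hard instances have very different costs and profits, so better ratios may be possible for similar products.

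## Appendix A. Proofs

**Proof of Lemma 1.** Call the set function $g$. Let $A$ and $O$ attain $f(a)$ and $f(k)$, and pad $O$ with dummy elements to size $k$. Suppose that $z$ is an integer. By submodularity, adding a uniformly random $z$-subset of $O$ to $A$ gains in expectation at least
$$\frac zk\big(g(A\cup O)-g(A)\big)\ge\frac zk\big(f(k)-f(a)\big).$$
Both sides of the claim are linear between consecutive integers, so it holds for real $z$. ∎

**Proof of Lemma 2.** Add $\omega$ times (1) at $k=k_i$ to $1-\omega$ times (1) at $k=0$, and sum over $i$. The coefficient of $\tau$ is $\omega\sum_ic_ik_i-\sum_ic_ix_i\le0$. ∎

**Proof of Lemma 3.** By the Chernoff bound, a nonempty set $S$ violates the claim with probability at most
$$2\exp\big(-\varepsilon_1^2\theta\sigma(S)/(3n)\big)\le2(2n)^{-(l+2)|S|}.$$
There are at most $n^j$ sets of size $j$, and $\sum_{j\ge1}2n^j(2n)^{-(l+2)j}\le n^{-l}$. ∎

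**Proof of Lemma 4.** Let $y$ attain $U(k)$, and let $S$ attain $\hat f(j)$ for an integer $j$. In the definition of $U(k)$, bound the term of $R$ by $1$ if $R$ meets $S$, and by $\sum_{v\in R}y_v$ otherwise. This gives
$$U(k)\le\hat\sigma(S)+\sum_vy_v\big(\hat\sigma(S\cup\{v\})-\hat\sigma(S)\big)\le\hat f(j)+k\big(\hat f(j+1)-\hat f(j)\big).$$
Hence $\hat f'(x)\ge(U(k)-\hat f(x))/k$ for $x\in(j,j+1)$. Thus $e^{x/k}(U(k)-\hat f(x))$ is nonincreasing. Comparing $x=a$ with $x=a+z$ proves the first claim. The second is the case $a=0$, $z=k$. ∎

**Proof of Lemma 5.** Put $P=b-1+e^{-b}$ and $Q=1-e^{-b}-\delta$, and let
$$H(b)=\max_{0\le w\le1}(1-\kappa w)(P+wQ).$$
We must show that $H(b)\le\delta b/(1-b)$.

For each $w$, the function $P+wQ=b-(1-w)(1-e^{-b})-\delta w$ is convex in $b$. Hence $H$ is convex. Also $H(0)=0$. When $Q>0$, the AM–GM inequality gives
$$(1-\kappa w)(P+wQ)=\frac{(Q-\kappa wQ)(\kappa P+\kappa wQ)}{\kappa Q}\le\frac{(Q+\kappa P)^2}{4\kappa Q}.\tag{3}$$

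For $s\in[0,1)$, consider the linear function $T_s(b)=\delta(b-s^2)/(1-s)^2$. It is at most $\delta b/(1-b)$, because
$$b(1-s)^2-(b-s^2)(1-b)=(b-s)^2.$$
By convexity, $H\le T_s$ holds on an interval once it holds at the endpoints. The table checks this on four intervals, using (3) at the positive endpoints.

| Interval | $s$ | Upper bounds on $H$ at the endpoints | Lower bounds on $T_s$ at the endpoints |
|---|---|---|---|
| $[0,\,0.2]$ | $0$ | $0,\ 0.0202$ | $0,\ 0.0322$ |
| $[0.2,\,0.35]$ | $0.3$ | $0.0202,\ 0.0840$ | $0.0361,\ 0.0854$ |
| $[0.35,\,0.45]$ | $0.4$ | $0.0840,\ 0.1295$ | $0.0849,\ 0.1296$ |
| $[0.45,\,1]$ | $0.45$ | $0.1295,\ 0.4157$ | $0.1317,\ 0.4244$ |

These intervals cover $[0,1]$. ∎

**Proof of Lemma 6.** In (2) we have $0\le w\le U(k)$. Both $1/z$ and $(1-e^{-z/k})/z$ decrease for $z>0$, so $\Lambda(a,k,x)$ is nonnegative and nonincreasing in $x$. As $x$ grows, the minimum defining $\lambda$ runs over more values of $a$. This proves the first claim.

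The inequality is trivial for $j=x$, so two cases remain.

*Case $j<x$.* For every $k$ with $j<k\le n$, Lemma 4 gives
$$\hat f(x)-\alpha\hat f(j)\ge\delta\hat f(j)+(1-e^{-(x-j)/k})\big(U(k)-\hat f(j)\big).$$
The right side is affine in $\hat f(j)\in[0,U(j)]$, so it is at least $(x-j)\Lambda(j,k,x)$. Maximizing over $k$ shows that the left side is at least $(x-j)\lambda(x)$.

*Case $j>x$.* It suffices to prove that, for every integer $0\le a<x$,
$$\alpha\hat f(j)-\hat f(x)\le(j-x)\Lambda(a,j,x).\tag{4}$$
Scale so that $U(j)=1$. Let $w\in[0,1]$ attain the minimum in $\Lambda(a,j,x)$, and put
$$v=\hat f(j)\le1,\qquad b=\frac{x-a}j,\qquad d=1-\frac xj,\qquad W=\delta w+(1-e^{-b})(1-w).$$
Then $0<b\le1-d<1$, and the right side of (4) equals $dW/b\ge0$.

Lemma 4 gives $\hat f(a)\ge\kappa U(a)\ge\kappa w$, which is also true for $a=0$. Applying Lemma 1 from $0$ and from $a$, we obtain
$$\hat f(x)\ge(1-d)v,\qquad \hat f(x)\ge bv+(1-b)\kappa w.$$
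If $1-d\ge\alpha$, the left side of (4) is at most zero and we are done. Otherwise $b\le1-d<\alpha$. Both resulting upper bounds on $\alpha v-\hat f(x)$ then increase with $v$. Setting $v=1$ in them gives
$$\alpha v-\hat f(x)\le D-\delta,\qquad\text{where } D=\min\{d,\ (1-b)(1-\kappa w)\}.$$
We have $D(b-W)\le\delta b$. This is trivial if $b\le W$, and it follows from Lemma 5 otherwise. Therefore $D-\delta\le DW/b\le dW/b$, which proves (4). ∎

**Proof of Theorem 1.** Let $\widehat{OPT}$ be the optimum of the BA problem with $\hat f$ in place of $f$. Let $x$ be the vector after Step 3, and put $A=\sum_ip_i\hat f(x_i)$. We claim that
$$A\ge\big(\alpha(1-2\gamma)-\varepsilon_1\big)\widehat{OPT}.\tag{5}$$
This is clear if every $x_i$ equals $n$. Otherwise $\sum_ic_ix_i\ge(1-2\gamma)B$.

Let $\tau$ be the last score chosen in Step 3. Since $\lambda$ is nonincreasing, so are the chosen scores. Hence
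$$p_i\lambda(x_i)\ge\tau c_i\ \text{ if }x_i>0,\qquad p_i\lambda(x_i+h)\le\tau c_i\ \text{ if }x_i<n.$$
For an integer $k<x_i$, apply Lemma 6 at $x_i$. An integer $k>x_i$ satisfies $k\ge x_i+h$. For such $k$, apply Lemma 6 at $x_i+h$ and use $\hat f(x_i+h)\le\hat f(x_i)+h\hat f(1)$. In both cases, and trivially for $k=x_i$,
$$\alpha p_i\hat f(k)\le p_i\hat f(x_i)+\tau c_i(k-x_i)+hp_i\hat f(1).$$
Every single seed is affordable, so $\sum_ihp_i\hat f(1)\le hq\,\widehat{OPT}\le\varepsilon_1\widehat{OPT}$. Lemma 2 now gives (5).

By Lemma 1 with $a=0$, Step 4 keeps at least a $J/(J+1)\ge1-\varepsilon_1$ fraction of each term. The prefix in Step 6 contains the support of an optimal fractional knapsack solution for the budget $\sum_{i\in I}c_i(x_i-\lfloor x_i\rfloor)$. Thus Step 6 does not decrease the value, and it raises the cost by at most $c_{\max}$. The cost after Step 3 is at most $B-c_{\max}$, so the output is feasible.

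We may assume that the claimed ratio is positive. On the event of Lemma 3, the output has value at least
$$\frac{(1-\varepsilon_1)^2}{1+\varepsilon_1}\big(\alpha(1-2\gamma)-\varepsilon_1\big)OPT\ge\big(\alpha(1-2\gamma)-3.6\,\varepsilon_1\big)OPT.$$

Step 3 has at most $qn/h$ iterations, and Step 5 examines $n^{O(1/\varepsilon)}$ sets. It is enough to compute $\lambda$ at the multiples of $h$, from above, with additive error $\varepsilon_1\hat f(1)/(10qn)$, and to take running minima to keep it nonincreasing. This adds at most $0.1\,\varepsilon_1\widehat{OPT}$ to the error in (5). The total loss is then below $4\varepsilon_1=\varepsilon$, and the running time is polynomial. ∎

**Proof of Lemma 7.** Seeding roots of block $i$ gives the lower bound.

For the upper bound, consider $k\le3K_i$ seeds of product $i$. The seeds themselves earn at most $3K_i/N_i\le3/M$. The leaves reached from roots of block $i$ earn at most $C_i(c_ik)$. For $i=1$, the leaves reached from roots of block 2 earn at most $3K\cdot(3/K_2)\cdot N_2/N_1=9/M$. For $i=2$, all leaves of block 1 together earn $1/M$. ∎

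**Proof of Theorem 2.** Put $w=0.63$, $\eta=10^{-5}$ and $M=10^6$.

*An inequality.* For all $z\ge0$,
$$(3/8+z)(1-w+we^{-4z})\ge3/8.\tag{6}$$
With $s=4z$, this is equivalent to $(189-74s)e^s\le189+126s$. The left side equals $\sum_{j\ge0}(189-74j)s^j/j!$, which is at most
$$189+115s+20.5s^2-5.5s^3-4.4s^4.$$
So it suffices to show that $11-20.5s+5.5s^2+4.4s^3\ge0$. The tangent bounds $s^2\ge1.8s-0.81$ and $s^3\ge2.43s-1.458$ show that this cubic is at least $0.1298+0.092s$. This proves (6).

*The instance.* Given formulas $\varphi$ and $\psi$, we define a $K$-system $\mathcal B(\varphi,\psi,K)$. By Fact 1 and copying, take a family on $X$ for $\varphi$ with parameter $K$, and a family on $Y$ for $\psi$ with parameter $K/4$. The space is $X\times Y\times\{0,1\}$. Its coordinates are independent, the first two are uniform, and the third equals $1$ with probability $w$. There are two kinds of sets:

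- $A\times Y\times\{0,1\}$, for each set $A$ of the family on $X$;
- $X\times A'\times\{1\}$, for each set $A'$ of the family on $Y$.

Their measures are $1/K$ and $4w/K<3/K$. If the chosen sets cover fractions $u$ of $X$ and $u'$ of $Y$, the uncovered measure is
$$(1-u)(1-wu').\tag{7}$$

Now let $\varphi_1,\varphi_2$ be formulas with parameters $t_1,t_2$ in Fact 1. Put $K=4t_1t_2\lceil1/\gamma_0\rceil$. Apply Section 5.1 to $\mathcal B(\varphi_1,\varphi_2,K_1)$ and $\mathcal B(\varphi_2,\varphi_1,K_2)$, and set $B=5/4$. This takes polynomial time, and $\gamma\le\gamma_0$.

*A good allocation identifies the satisfiable formula.* Let $\{i,j\}=\{1,2\}$, and suppose that $\varphi_i$ is satisfiable and $\varphi_j$ is not. Then
$$OPT\ge C_i(1)+C_j(1/4)\ge1+w=1.63.$$
Consider a feasible allocation that spends $5/8-\xi$ on product $i$, where $\xi\ge0$. It spends at most $5/8+\xi$ on product $j$.

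In block $i$, choose at most $(5/8-\xi)K_i$ sets, of which $zK_i$ are of the second kind. Then $u\le5/8-\xi-z$ and $u'\le1-e^{-4z}+\eta$. By (6) and (7),
$$1-C_i(5/8-\xi)\ge3/8+(1-w)\xi-\eta.$$

In block $j$, choose at most $(5/8+\xi)K_j$ sets, of which $zK_j$ are of the second kind. Then $u\le1-e^{z-5/8-\xi}+\eta$ and $u'\le\min\{1,4z\}$. Since $4w>1$, the function $e^z(1-w\min\{1,4z\})$ on $z\ge0$ is smallest at $z=1/4$. Hence
$$1-C_j(5/8+\xi)\ge(1-w)e^{-3/8-\xi}-\eta\ge(1-w)(e^{-3/8}-\xi)-\eta.$$

When we add the two bounds, the terms in $\xi$ cancel. By Lemma 7, the allocation has value at most
$$\frac{13}8-0.37e^{-3/8}+2\eta+\frac{24}M<1.3708<0.841\cdot1.63.$$
So every allocation of ratio $0.841$ spends more than $B/2$ on product $i$.

*Deciding satisfiability.* Given $\varphi_1$ and $\varphi_2$, run the assumed algorithm. Select $\varphi_1$ if product 1 receives more than $B/2$, and select $\varphi_2$ otherwise. The selected formula is satisfiable whenever at least one of the two is.

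As in [12], apply this rule to the two formulas obtained by fixing one variable of an input formula. Continue with the selected formula until no variable remains. The input is satisfiable exactly when the final formula is true, so P = NP. For a randomized algorithm, make each selection by a majority vote over polynomially many runs. This gives NP ⊆ BPP. ∎

**Proof of Proposition 1.** Fix $\eta>0$ and a rational $r\in(0,1)$, and apply Fact 1 to $\varphi$. Use Section 5.1 with $K=1$, $M=t\lceil1/\eta\rceil$ and $B=1$. The first system has one set, of measure $r$. The second is the family for $\varphi$, copied to have parameter $M^2$.

A feasible allocation has either $k_1=0$, or $k_1=1$ and $k_2=0$. If $\varphi$ is satisfiable, then $OPT\ge1$, while $k_1=1$ gives value at most $r+12\eta$. If it is not, then $OPT\ge r$, while $k_1=0$ gives value at most $\kappa+13\eta$.

Thus any ratio above $\max\{r+12\eta,\ (\kappa+13\eta)/r\}$ decides $\varphi$. Take $r$ close to $\sqrt\kappa$ and $\eta$ small. ∎

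**Proof of Theorem 3, part 1.** We start with one product.

*Claim.* Let $g$ be nondecreasing and submodular, with $g(\emptyset)=0$ and optimum curve $F$. Suppose that each of the first $x$ greedy steps gains at least $1$, and that afterwards every marginal gain is at most $1$. Then, for all integers $k\ge0$,
$$\beta F(k)\le F(x)+\frac{\sqrt e}2(k-x).\tag{8}$$

The case $k=x$ is trivial. For $k>x$, put $\Delta=F(k)-F(x)$ and $m=k/(k-x)$. Submodularity gives $0\le\Delta\le k=(k-x)m$. Lemma 1 with $a=0$ gives $F(k)\ge m\Delta$. Since $m(1-(1-\beta)m)\le1/(4(1-\beta))=\sqrt e/2$, we obtain
$$\beta F(k)-F(x)\le\Delta\big(1-(1-\beta)m\big)\le\frac{\sqrt e}2(k-x).$$

For $1\le k<x$, put $v=F(k)$. A greedy step from value $u$ gains at least $\max\{1,(v-u)/k\}$, which is nonincreasing in $u$. The greedy value after $x$ steps is at most $F(x)$. Therefore
$$x\le\int_0^{F(x)}\frac{du}{\max\{1,(v-u)/k\}}=F(x)-v+\int_0^v\min\Big\{1,\frac ks\Big\}\,ds\le F(x)-v+k+\frac ve,$$
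where we used $k\ln(v/k)\le v/e$. The resulting bound also holds for $k=0$, since $x\le F(x)$. As $\sqrt e/2<1$ and $F(x)\ge v$,
$$\frac{\sqrt e}2(x-k)\le F(x)-v+\frac v{2\sqrt e}=F(x)-\beta v.$$
This proves the claim.

Let $S^*$ be an optimal PM²A solution. It suffices to find a solution $S'$ that uses no more seeds of any product than the output of RMG, and that satisfies
$$\hat\rho(S')\ge\beta(1-4\gamma)\hat\rho(S^*).\tag{9}$$
Indeed, the theorem then follows by applying $\mathcal E$ to $S'$ and $S^*$.

If no node has a positive marginal gain on the output, the output maximizes $\hat\rho$ and (9) holds. This includes the case of an output with at most two nodes, because all triples are feasible and are extended by RMG.

Otherwise, the output extends a triple $S_0$ and costs more than $B-c_{\max}$. Let $T$ be the first set in this run that costs more than $B-c_{\max}$. Since $\gamma<1/4$, we have $T\ne S_0$. All nodes were affordable until $T$ was reached.

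Let $\mu$ be the density of the last node added to form $T$. By submodularity, all earlier choices had density at least $\mu$, and all densities with respect to $T$ are at most $\mu$. In particular, $\mu>0$.

Let $x_i$ be the number of nodes of $T\setminus S_0$ in copy $i$. They form a greedy sequence for
$$g_i(A)=p_i\big(\hat\sigma_i(A\cup S_0^{(i)})-\hat\sigma_i(S_0^{(i)})\big),$$
and the claim applies to $g_i/(c_i\mu)$. Hence the optimum curves $F_i$ of the functions $g_i$ satisfy (1) with $r=\beta$, $\tau=\mu\sqrt e/2$ and $\zeta_i=0$. Moreover, $\sum_ic_ix_i\ge(1-4\gamma)B$. Lemma 2, applied to the allocation of $S^*$, gives
$$\sum_iF_i(x_i)\ge\beta(1-4\gamma)\big(\hat\rho(S^*)-\hat\rho(S_0)\big).$$
Adding sets that attain the values $F_i(x_i)$ to $S_0$ yields a solution $S'$ satisfying (9). ∎

**Proof of Theorem 3, part 2.** Fix a rational $s\in(\sqrt e,2)$. Let $K\ge7$ be a multiple of its denominator, large enough that
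$$\Big(1-\frac1K\Big)^K\frac{K+1}{K+4}>\frac1{s^2}.\tag{10}$$
Use Section 5.1 with $M=K$ and $B=1+s$, and put $L=sK_2$. Each system consists of rows and columns of a unit square. The cells that they determine are the points, with area as mass.

- Block 1 has $K+4$ equal columns partitioning the square. It has $2K$ disjoint rows of heights $h_j=\frac1K(1-\frac1K)^{\min\{j-1,K\}}$. These heights sum to $1$, and $\sum_{j'\ge j}h_{j'}\le Kh_j$.
- Block 2 has $L+4$ equal columns partitioning the square. It has $(s-1)K_2$ disjoint rows of height $1/L$, which leave area $1/s$ uncovered.

Give $K$ columns of block 1 to product 1, and $L$ columns of block 2 to product 2. This is feasible, so $OPT\ge2-8/K$.

Consider a greedy run on the exact profit from any triple. Call the run *early* while product 1 has an unchosen row of block 1 and the remaining budget is at least $c_1$. We show by induction that an early step adds no leaf, and adds no column of block $i$ to product $i$.

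By the induction hypothesis, at most three such columns and at most three leaves have been chosen. These leaves, and the root being added, change a gain by at most four nodes. For large $N$, it therefore suffices to prove strict comparisons between areas.

- Let $j$ be the first row of block 1 not chosen by product 1. It adds area at least $h_j(K+1)/(K+4)$, while a column adds at most $Kh_j/(K+4)$. So product 1 takes no column of block 1. The density of this row is at least the left side of (10).
- If product 2 has an unchosen row of block 2, that row adds area at least $(L+1)/(L(L+4))$. A column adds at most $1/(L+4)$, so it is not chosen.
- If product 2 has all the rows of block 2, a column of that block has density at most $K_2/(s(L+4))<1/s^2$. By (10), it loses to the row available to product 1.
- The density of a leaf tends to zero as $N$ grows.

This completes the induction.

Block 1 has $3K+4$ roots. Hence, by the end of the early stage, product 2 has spent at most $s-1+(3K+7)/K_2\le s-1+2/K$. If the stage ends for lack of budget, less than $1/K$ remains. Otherwise product 1 owns all $2K$ rows of block 1, so product 2 can never spend more than $B-2=s-1$. In both cases, product 2 finally spends at most $s-1+3/K$.

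We have $C_1\le1$ and $C_2(x)\le x/s$. By Lemma 7, the allocation has value at most $2-1/s+27/K$. The same bound holds for a candidate with at most two nodes. So every candidate has ratio at most
$$\frac{2-1/s+27/K}{2-8/K}.$$
Choose $s$ close to $\sqrt e$ and then $K$ large. This ratio is then at most $\beta+\eta$, and $\gamma\le1/K\le\eta$.

Finally, the instance has finitely many feasible sets. For all sufficiently small $\varepsilon$, the event $\mathcal E$ preserves every strict comparison between the densities of affordable nodes. Each run of RMG is then one of the runs considered above. ∎

## Appendix B. Outline of the RMG Algorithm

RMG [1] works on $q$ disjoint copies of $G$, where a node of copy $i$ costs $c_i$. From RR sets it builds $\hat\rho(S)=\sum_ip_i\hat\sigma_i(S^{(i)})$. Each $\hat\sigma_i$ is nondecreasing and submodular, and vanishes on $\emptyset$. The *density* of a node is its marginal gain divided by its cost.

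The candidates are all feasible sets of one or two nodes, and the greedy extensions of all feasible triples. An extension repeatedly adds an affordable node of largest density, until none is left. RMG returns the candidate with the largest $\hat\rho$.
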